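# ON THE BLOCK SIZE SELECTED BY THE MINIMUM VOLATILITY RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Romano and Wolf proposed to choose the block size in subsampling by minimizing a running standard deviation of the interval endpoints over $2k+1$ consecutive block sizes. We find the limit law of the selected size $b^*$. The setting is the symmetric interval for the mean of a Gaussian linear process with geometrically decaying coefficients and positive spectral density. Here $k\ge2$ is fixed and the candidates are all integers in $[b_{small},B]$, where $(\log n)^2\le b_{small}=o(B)$ and $B\le n^{1-\delta}$. If $B/n^{2/7}\to\infty$, then $b^*/B$ converges in distribution to the Beta$(1+k/2,\,1)$ law, whatever the autocovariances and the confidence level. If $B/n^{1/3}\to\infty$, the selected critical value has an error of exact order $(B/n)^{1/2}$, although $n^{-1/3}$ is attainable. Geometric spacing of the candidates and their neighbors attains $n^{-1/3}$ when the leading bias term is nonzero and the range surrounds $n^{1/3}$. The proofs rest on a local limit theorem for subsampling quantiles at several block sizes, which may be consecutive integers.

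**Keywords:** Block size choice; Local limit theorem; Minimum volatility; Poisson approximation; Subsampling.

## 1 Introduction

Subsampling a time series requires a block size. Algorithm 8.1 of Politis, Romano and Wolf (1999a) supplies one as follows. Compute the confidence interval for every $b$ in a range, measure how much its endpoints vary over $b-k,\dots,b+k$, and keep the $b$ for which they vary least. The authors use $k=2$ or $3$, and their Remark 8.1 advises that the range matters little once it is wide enough. The rule needs no expansion of bias or variance, and it is widely used; see, for example, Politis, Romano and Wolf (1999b, Section 9.3.2), Romano and Wolf (2001) and Zhou (2013).

We ask which block size the rule selects. The consistency theory in Sections 4 and 7 of Politis, Romano and Wolf (1999a) does not say, since it treats all data-dependent choices within a range alike. Other selectors are better understood. Nordman and Lahiri (2014) give convergence rates for several block length selectors in variance estimation. For i.i.d. data, Götze and Račkauskas (2001) and Bickel and Sakov (2008) study the adaptivity of rules that compare resample sizes in a fixed ratio. For the minimum volatility rule we know of no limit theorem. The closest work we know is numerical: Dalitz and Lögler (2024), using i.i.d. data and a search up to $n/2$, observed that the selected size grows in proportion to $n$.

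We answer the question for symmetric intervals for the mean of a Gaussian time series, which includes the Gaussian models on which the algorithm was originally illustrated. Unless the upper end of the range is small, the selected size is asymptotically a random fraction of that upper end. The law of the fraction depends on $k$ alone. Thus the rule does not adapt to the dependence in the data, and the range determines its accuracy.

The minimum is attained where $2k$ consecutive increments of an empirical quantile are all far smaller than their standard deviation. Weak convergence says too little about such events, so most of the work goes into a local limit theorem. Several of its ingredients have precedents. The Fourier smoothing is in the tradition of Stone (1965). Lemma 4.2 plays the role of the local nondeterminism of Berman (1973). The exponent $3/4$ below also governs the discretization of occupation times (Ngo and Ogawa, 2011), and the dyadic conditioning in Lemma 3.3 is akin to stochastic sewing (Lê, 2020).

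Section 2 states the basic theorem. Section 3 collects estimates for counts of blocks, Section 4 proves the local limit theorem, and Section 5 deduces the basic theorem. Section 6 treats geometric neighborhoods, Section 7 gives an example, and Section 8 concludes.

## 2 The Basic Theorem

We observe $X_1,\dots,X_n$ from a process of the following kind.

**Assumption 2.1** *$X_t=\theta+\sum_{i\ge0}a_i\varepsilon_{t-i}$, where the $\varepsilon_t$ are i.i.d. standard normal, $|a_i|\le C\varrho^i$ for some $\varrho\in(0,1)$, and $\sum a_iw^i$ has no zero on the circle $|w|=1$.*

The rule is invariant under changes of location and scale, so we take $\theta=0$ and $\sum a_i=1$. Let $T_t$ denote the partial sums, with $T_0=0$, and put
$$S_{t,b}=T_{t+b}-T_t,\qquad v(h)=\operatorname{Var}(T_{|h|}),\qquad Z_{t,b}=S_{t,b}/\sqrt{v(b)}.$$
With $\kappa=\sum_h|h|\operatorname{Cov}(X_0,X_h)$ we have
$$v(h)=|h|-\kappa+O(\varrho^{|h|}).\tag{1}$$

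Fix $\alpha\in(0,1)$. Let $\hat c_b$ be the smallest $x$ such that at least a fraction $1-\alpha$ of the numbers $|S_{t,b}-b\bar X_n|/\sqrt b$, $0\le t\le n-b$, are at most $x$. The symmetric subsampling interval is $\bar X_n\pm\hat c_b/\sqrt n$. Its volatility index is $2V_b/\sqrt n$, where $V_b$ is the standard deviation of the numbers $\hat c_{b-k},\dots,\hat c_{b+k}$. The rule selects a minimizer $b^*$ of $V_b$ over the integers in $[b_{small},B]$, with ties broken arbitrarily.

**Assumption 2.2** *The integer $k\ge2$ is fixed, $(\log n)^2\le b_{small}=o(B)$, and $B\le n^{1-\delta}$ for some $\delta\in(0,1)$.*

Let $z=\Phi^{-1}(1-\alpha/2)$ and $f=2\phi(z)$. The population counterpart of $\hat c_b$ is $q_b=z\sqrt{v(b)/b}$. By (1),
$$q_b=z-\frac{z\kappa}{2b}+O(b^{-2}),\qquad q_{b+1}-q_b=\frac{z\kappa}{2b^2}+O(|\kappa|b^{-3}+\varrho^b).\tag{2}$$
Write $\tilde c_b=\sqrt{n/b}\,(\hat c_b-q_b)$ for the normalized error.

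For intervals $A,A'$ and a standard normal pair $(Z,Z')$ with correlation $\rho$, let
$$F(\rho)=\operatorname{Cov}(1\{Z\in A\},1\{Z'\in A'\}).$$
Put $\tau^2=2f^{-2}\int_0^1F(\rho)\,d\rho$, computed with $A=A'=[-z,z]$. Let $w_h(d)=\sqrt{v(h)+v(h+d)}$, and define a $2k\times2k$ matrix by
$$\Gamma_{i,i+d}=\tfrac12e^{z^2/2}\sum_{h\in\mathbb Z}\{w_h(d+1)-2w_h(d)+w_h(d-1)\}.\tag{3}$$
We will see that the series converges, that $\Gamma$ is positive definite, and that $\tau>0$. Put $c_\Gamma=z^2\mathbf 1^\top\Gamma^{-1}\mathbf 1/8$.

A heuristic explains the form of the result. Lengthening every block by one observation moves about $nb^{-1/2}$ block statistics across the critical value, with random signs. So $\hat c_{b+1}-\hat c_b$ has a random part of order $n^{-1/2}b^{-1/4}$. This *decreases* with $b$, while the random error of $\hat c_b$ itself increases. It exceeds the drift in (2) once $b\gg n^{2/7}$. The chance that $2k$ such increments all fall below a very small threshold is then proportional to $(b^{1/4})^{2k}=b^{k/2}$.

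**Theorem 2.1** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) If $B/n^{2/7}\to\infty$, or if $\kappa=0$, then*
$$(b^*/B,\ \tilde c_{b^*})\Rightarrow(\Theta,\ \tau Z),\tag{4}$$
*where $Z$ is standard normal, $\Theta$ is independent of $Z$, and $P\{\Theta\le t\}=t^{1+k/2}$ for $0\le t\le1$.*

*(ii) More generally, if $\kappa\sqrt n\,B^{-7/4}\to\lambda\in\mathbb R$, then (4) holds with $\Theta$ independent of $Z$ and having density proportional to*
$$t^{k/2}\exp(-c_\Gamma\lambda^2t^{-7/2}),\qquad 0<t<1.$$

*(iii) If $\kappa\ne0$ and $B\le n^{2/7-\delta'}$ for some $\delta'>0$, then $b^*/B\to1$ in probability.*

Combining (i) with (2) gives the accuracy of the reported interval.

**Corollary 2.1** *Under Assumptions 2.1 and 2.2, if $B/n^{1/3}\to\infty$, then $\sqrt{n/B}\,(\hat c_{b^*}-z)\Rightarrow\tau\sqrt\Theta\,Z$, with $(\Theta,Z)$ as in part (i).*

**Remark 2.1** The interval still has asymptotic coverage $1-\alpha$. However, the limit in part (i) is the one we would get by drawing $b/B$ from the Beta law without looking at the data. To first order, the stability of the interval near $b^*$ says nothing about its error there.

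## 3 Counts of Blocks

Assumption 2.1 is in force from now on. Fix a large constant $K$. In Sections 3 and 4,
$$K^{-1}(\log n)^2\le b\le Kn^{1-\delta},$$
all block sizes considered together lie in $[b,Kb]$, and all estimates are uniform under these restrictions. The letters $c,C$ denote positive constants.

A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, and an event is negligible if its probability is. We write $U\prec a$ if $\{|U|>n^\eta a\}$ is negligible for each $\eta>0$. In our applications every moment of $U/a$ grows at most polynomially. So $U\prec a$ is equivalent to $\|U\|_p\le C_{p,\eta}n^\eta a$ for all $p$ and $\eta$.

The spectral density is bounded away from zero. We may therefore realize the process as
$$X_t=Y_t+\sigma\xi_t,\tag{5}$$
where $\sigma>0$, the $\xi_t$ are i.i.d. standard normal, and $Y$ is an independent stationary Gaussian sequence with spectral density bounded away from zero. In particular $\operatorname{Var}(\sum w_tX_t)\ge\sigma^2\sum w_t^2$.

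Groups of the variables $(Y_t,\xi_t)$, $|t|\le 2n$, that are separated by gaps of length at least $b$ are independent up to a negligible error in total variation. Indeed, deleting the covariances between groups changes the covariance matrix negligibly in Frobenius norm, and its eigenvalues are bounded below, so Pinsker's inequality applies. We call such groups *nearly independent*.

Suppose that $\zeta_l$, $0\le l\le n/b$, are centered, have polynomially bounded moments, and depend only on the data within distance $Cb$ of $lb$. Splitting $l$ into boundedly many residue classes and applying Rosenthal's inequality gives, for $p\ge2$ and up to a negligible term,
$$\Big\|\sum\zeta_l\Big\|_p\le C_p\Big(\sum E|\zeta_l|^2\Big)^{1/2}+C_p\Big(\sum E|\zeta_l|^p\Big)^{1/p}.\tag{6}$$

**Lemma 3.1** *(i) Let $t$ run through a progression of step $r\le Cb$ contained in an interval of length $Cb$. The number of $t$ for which $S_{t,b}$ lies in a given interval of length $d$ has $L^p$ norm at most $C_p(1+d\sqrt b/r)$.*

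*(ii) The number of $t\in[0,n-b]$ for which $Z_{t,b}$ lies in a given interval of length $d$ differs from its mean by $\prec1+bd+\sqrt{nd(1+bd)}$.*

**Proof.** Given $Y$ and $(\xi_s)_{s\le t+b}$, the sum $S_{t+h,b}$ is normal with variance $\sigma^2\min(h,b)$. So the conditional mean number of visits after time $t$ is at most
$$Cd\sum_{1\le l\le Cb/r}(lr)^{-1/2}\le Cd\sqrt b/r.$$
The unconditional mean number of visits has the same bound. By iteration, the mean number of increasing $p$-tuples of visits is at most $(Cd\sqrt b/r)^p$. This proves (i).

For (ii), let $U$ be the count over at most $b$ consecutive times. Then $EU\le bd$, and $U\prec1+bd$ by (i). Hence $EU^2\le n^\eta bd(1+bd)$ up to a negligible term. Now apply (6). ■

Next we compare different block sizes. For intervals $A,A'$ with bounded endpoints and an integer $j\ge1$, define the centered variables
$$D_t=1\{Z_{t,\beta+j}\in A\}-1\{Z_{t,\beta}\in A\},\qquad D'_t=1\{Z_{t,\beta'+j}\in A'\}-1\{Z_{t,\beta'}\in A'\}.$$

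**Lemma 3.2** *(i) If $|\beta-\beta'|\le Kj$, then $|\operatorname{Cov}(D_0,D'_h)|\le Cj^2b^{-1/2}(j+|h|)^{-3/2}$.*

*(ii) If $j=1$ and $|\beta-\beta'|\ge b/K$, then $\sum_h|\operatorname{Cov}(D_0,D'_h)|\le C/b$.*

*(iii) If $j=1$, then $\sum_h|\operatorname{Cov}(D_0,1\{Z_{h,\beta'}\in A'\})|\le C$.*

**Proof.** The derivative $F'(\rho)$ is a signed sum of the values of the bivariate normal density at the four corners of $A\times A'$. Consequently
$$|F'(\rho)|\le C(1-|\rho|)^{-1/2},\qquad|F''(\rho)|\le C(1-|\rho|)^{-3/2}.$$
For $|h|>4Kb$ all covariances in the lemma are $O(\varrho^{|h|/2})$, so assume $|h|\le4Kb$. With $e=h+\beta'-\beta$, the correlation of $Z_{0,\beta}$ and $Z_{h,\beta'}$ is
$$\rho=\frac{v(h+\beta')+v(h-\beta)-v(h)-v(e)}{2\sqrt{v(\beta)v(\beta')}}.$$
Apply the variance bound following (5) to $Z_{0,\beta}\pm Z_{h,\beta'}$, counting the indices that belong to just one block. This gives
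$$1-|\rho|\ge c(|h|+|\beta-\beta'|)/b.$$

By (1), increasing $\beta$ or $\beta'$ by $j$ changes $\rho$ by $O(j/b)$. The mixed second difference of $\rho$ is
$$O(j^2/b^2)+O(b^{-1})\,|v(e+j)-2v(e)+v(e-j)|,$$
and the last factor is $O(\varrho^{|e|-j})$ when $|e|\ge j$. The covariance of $D_0$ and $D'_h$ is the mixed second difference of $F(\rho)$. In case (i), for $|h|>(2K+2)j$, Taylor's formula bounds it by
$$C\Big(\frac b{|h|}\Big)^{1/2}\Big(\frac{j^2}{b^2}+\frac{\varrho^{|h|/2}}b\Big)+C\Big(\frac b{|h|}\Big)^{3/2}\frac{j^2}{b^2}\le Cj^2b^{-1/2}|h|^{-3/2}.$$
For smaller $|h|$, use the Cauchy–Schwarz inequality. The bound on $F'$, with $A'=A$, gives $ED_0^2\le C\sqrt{j/b}$, and likewise for $D_h'$.

In case (ii), $F'$ and $F''$ are bounded on the relevant range, so the covariance is $O(b^{-2}+b^{-1}\varrho^{|e|})$. In case (iii), the covariance is a first difference of $F(\rho)$, which is $O((b|h|)^{-1/2})$ for $h\ne0$. Summing over $h$ completes the proof. ■

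**Lemma 3.3** *A sum of at most $Cb$ consecutive $D_t$ has variance at most $Cj^{3/2}b^{1/2}$ and is $\prec j^{3/4}b^{1/4}$.*

**Proof.** The variance bound follows from Lemma 3.2(i). For the second claim we may take $\beta=b$ and treat each endpoint of $A$ separately. So let
$$D_t=1\{S_{t,b+j}\le u'\}-1\{S_{t,b}\le u\},\qquad|u'-u|\le Cj/\sqrt b.$$
Put $r_0=\lceil j(\log n)^2\rceil$. If $r_0>b/4$, the trivial bound $Cb$ suffices. Otherwise, for $r_0\le r\le b/2$, let
$$D_t^{(r)}=E[D_t\mid\varepsilon_s,\ s\le t+b-r].$$
Under this conditioning, $S_{t,b}$ and $S_{t,b+j}$ are normal, with variances of order $r$ that differ by $O(j)$. The difference of their conditional means is a centered normal variable of negligible variance. Each conditional mean differs from $S_{t,b}$ by $\prec\sqrt r$. Hence, for each $\eta>0$ and outside a negligible event,
$$|D_t^{(r)}|\le C\frac jr\,1\{|S_{t,b}-u|\le n^\eta\sqrt r\}+n^{-2},\qquad|D_t|\le1\{|S_{t,b}-u|\le n^\eta\sqrt{r_0}\}.$$

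Choose $r_1=2^ir_0\in(b/4,b/2]$ and write
$$D_t=(D_t-D_t^{(r_0)})+\sum_{r=r_0,2r_0,4r_0,\dots,r_1/2}(D_t^{(r)}-D_t^{(2r)})+D_t^{(r_1)}.$$
Along a residue class of $t$ modulo $r$, the terms $D_t^{(r)}-D_t^{(2r)}$ are martingale differences. By Burkholder's inequality and Lemma 3.1(i), their sum is $\prec(j/r)(b/r)^{1/4}$. The $r$ classes together contribute $\prec j(b/r)^{1/4}\le j^{3/4}b^{1/4}$, and there are $O(\log n)$ values of $r$. The same argument modulo $2r_0$ bounds the contribution of the first term by $\prec r_0^{3/4}b^{1/4}$. The last term contributes $\prec j$. ■

## 4 A Local Limit Theorem for Subsampling Quantiles

Fix $M$ and take block sizes $b=b_1<\dots<b_M\le Kb$. Put $j_1=b$, $j_i=b_i-b_{i-1}$ for $i\ge2$, and
$$s_i=n^{-1/2}b^{-1/4}j_i^{3/4}.$$
To a point $(\mu,x_1,\dots,x_M)$ assign the coordinates $y=(y_0,\dots,y_M)$ given by
$$y_0=\sqrt n\,\mu,\qquad y_1=\frac{x_1-q_{b_1}}{s_1},\qquad y_i=\frac{(x_i-q_{b_i})-(x_{i-1}-q_{b_{i-1}})}{s_i}\quad(i\ge2).$$
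Let $Q$ be the image of $(\bar X_n,\hat c_{b_1},\dots,\hat c_{b_M})$ under this map.

Put $\Delta=n^{-1+\delta/4}$ and tile $\mathbb R^{M+1}$ by a grid of boxes $(\mu,\mu+n^{-2}]\times\prod_i(x_i,x_i+\Delta]$. The image $\mathcal C$ of a box is a *cell*. Its *corner* is the image of $(\mu,x)$, and $|\mathcal C|$ is its volume. Since $\Delta=o(s_i)$, the diameters of the cells tend to zero. We write $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

**Theorem 4.1** *Under Assumption 2.1 and the above restrictions on the block sizes, the following hold.*

*(i) $|Q|\prec1$. For every $p>0$ and every Borel set $\mathcal S$, up to a negligible term,*
$$P\{Q\in\mathcal S\}\le C_p\int_{\mathcal S^+}(1+|y|)^{-p}\,dy,$$
*where $\mathcal S^+$ is the union of the cells that meet $\mathcal S$.*

*(ii) Suppose the $b_i$ form $m$ windows $\{\beta_l-k,\dots,\beta_l+k\}$ and the ratios $\beta_l/b$ have distinct limits. Then there is a positive definite $\Sigma$ such that*
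$$P\{Q\in\mathcal C\}=|\mathcal C|\,\{\phi_\Sigma(y)+o(1)\},$$
*uniformly over cells whose corner $y$ lies in a bounded set.*

*(iii) In (ii), call a coordinate fine if $j_i=1$, and call the others, including coordinate $0$, coarse. Under $N(0,\Sigma)$, the vector of coarse coordinates and the $m$ groups of fine coordinates are independent. The $l$th group has covariance $\lim(b/\beta_l)^{1/2}\,\Gamma$. Each $\tilde c_{\beta_l}$ is a linear form in $Q$ with convergent coefficients. The limiting form involves only coarse coordinates and has variance $\tau^2$.*

We first translate quantiles into counts. Fix a cell with corner $|y|\le n^{\delta/8}$, and let
$$N_i=\#\{0\le t\le n-b_i:\ |S_{t,b_i}-b_i\mu|\le x_i\sqrt{b_i}\},\qquad R_i=\frac{(1-\alpha)(n-b_i+1)-N_i}{nf},$$
with $R_0=0$. Define a centered vector $W$ and a constant vector $\tilde y$ by
$$W-\tilde y=\Big(\sqrt n(\bar X_n-\mu),\ \frac{R_1-R_0}{s_1},\dots,\frac{R_M-R_{M-1}}{s_M}\Big).\tag{7}$$

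**Lemma 4.1** *We have $\tilde y=y+o(1+|y|)$. Up to a remainder with a deterministic $o(1)$ bound, $W=\sum_l\zeta_l$, where the $\zeta_l$ are as in (6), $E|\zeta_l|^2\le Cb/n$ and $|\zeta_l|\prec\sqrt{b/n}$. Sums of the $\zeta_l$ over any range have bounded moments of every order. If $\operatorname{Cov}(W)\to\Sigma$, then $W\Rightarrow N(0,\Sigma)$.*

**Proof.** The count $N_i$ records the events $Z_{t,b_i}\in A_i$. The interval $A_i$ has center $\nu_i=b_i\mu/\sqrt{v(b_i)}$ and half-length $z+e_i$, where $e_i=z(x_i-q_{b_i})/q_{b_i}$. Set $\nu_0=e_0=0$. By (1) and (2),
$$|\nu_i|+|e_i|\le C|y|\sqrt{b/n},\qquad|\nu_i-\nu_{i-1}|\le C|y|s_i,\qquad e_i-e_{i-1}=s_i\{y_i+O(|y|/b)\}.$$
The normal measure of such an interval is a smooth function of $(\nu,e)$, with gradient $(0,f)$ at the origin. Also $j_i/n=o(s_i)$. Therefore $E(R_i-R_{i-1})=-s_i\{y_i+o(1+|y|)\}$, which is the first claim.

For $i\ge2$, the difference $N_i-N_{i-1}$ is, up to $O(j_i)$, the sum over $t\le n-b_i$ of
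$$\big[1\{Z_{t,b_i}\in A_i\}-1\{Z_{t,b_{i-1}}\in A_i\}\big]+\big[1\{Z_{t,b_{i-1}}\in A_i\}-1\{Z_{t,b_{i-1}}\in A_{i-1}\}\big].\tag{8}$$
Group the times $t$ into stretches of length $b$, and let $\zeta_l$ be the centered contribution of the $l$th stretch to $W$. Lemma 3.3 controls the first bracket. By Lemma 3.1(i), the sum of the second bracket over a stretch has $L^p$ norm at most
$$C_p(1+b|y|s_i)=o(j_i^{3/4}b^{1/4}).\tag{9}$$
Since $ns_i=\sqrt{n/b}\;j_i^{3/4}b^{1/4}$, the bounds on $\zeta_l$ follow. For coordinates $0$ and $1$ they are immediate. The moment bounds follow from (6), because $n/b\ge n^\delta/K$.

Finally, group the $\zeta_l$ into runs of length $\lfloor(n/b)^{1/4}\rfloor$, omitting a bounded number of terms between runs so that the runs are nearly independent. The omitted terms have total variance $o(1)$, and each run has sum $\prec(b/n)^{1/4}$. Lindeberg's theorem applies. ■

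The next lemma is the main step. For $\omega\in\mathbb R^{M+1}$, put
$$H=\omega_0T_n+\sum_{i=1}^M\omega_iN_i,\qquad\|\omega\|=b^{1/2}|\omega_0|+b^{1/4}\sum_{i=1}^Mj_i^{3/4}\,|\omega_i+\dots+\omega_M|.$$

**Lemma 4.2** *Suppose $\sum_{i\ge1}|\omega_i|\le1$. Let $\Lambda\in[0,1]$ be a function of $(X_t)_{1\le t\le2n/3}$ or of $(X_t)_{n/3\le t\le n}$. Then, up to a negligible term,*
$$|E\Lambda e^{\mathrm iH}|\le E\Lambda\cdot\exp\{-c(n/b)\|\omega\|^2\}.$$

**Proof.** *Step 1: reduction to one slot.* Choose at least $cn/b$ intervals of $\lfloor b/2\rfloor$ indices, called slots, separated by gaps of at least $3Kb$. Place them in $[n/10,n/5]$ or in $[4n/5,9n/10]$, away from the variables defining $\Lambda$. For a slot $\mathcal U$, let
$$\Xi_{\mathcal U}=\big|E[e^{\mathrm iH}\mid Y,\ (\xi_t)_{t\notin\mathcal U}]\big|.$$
No block meets two slots. Conditioning on $Y$ and on the $\xi_t$ outside all slots therefore gives $|E\Lambda e^{\mathrm iH}|\le E[\Lambda\prod\Xi_{\mathcal U}]$. The factor $\Xi_{\mathcal U}$ depends only on variables within distance $Kb$ of $\mathcal U$. So these factors are identically distributed, and they are nearly independent of each other and of $\Lambda$.

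Fix one slot, and let $H'$ be $H$ with the $\xi_t$ in that slot resampled. Define $\psi(\omega)=\|e^{\mathrm i(H-H')}-1\|_2$, so that $E\Xi_{\mathcal U}^2=1-\psi(\omega)^2/2$. Since $e^{-cn/b}$ is negligible, it suffices to prove
$$\psi(\omega)\ge c\min(1,\|\omega\|).\tag{10}$$
The function $\psi$ is even and subadditive. Only $O(b)$ times $t$ contribute to $H-H'$. Summation by parts, (8), (9) and Lemma 3.3 thus give
$$\psi(\omega)\le\min(2,\|H-H'\|_2)\le C\min(1,\|\omega\|).\tag{11}$$

*Step 2: an isolated block size.* Call an index $l\ge1$ active if $\omega_l\ne0$. Suppose that $i$ is active, $1\le j\le Kb$, and $|b_l-b_i|\ge j$ for all other active $l$. We claim that
$$\psi(\omega)\ge c\min(1,|\omega_i|j^{3/4}b^{1/4}).\tag{12}$$

Take $C_1$ large, $c_1$ small, and $c_2=\min\{(c_1/C_1)^2,1/(8K)\}$. Put
$$\ell=\max\{1,\lfloor c_2\min(j,1/|\omega_i|)\rfloor\}.$$
Let $\gamma=c_1$ if $\ell=1$, and $\gamma=C_1\sqrt\ell$ otherwise. Then $\gamma\le c_1\sqrt j$ and $|\omega_i|\ell\le1$.

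Pack the slot with at least $cb/\ell$ adjacent pieces $J=(a-\ell,a+\ell]$, and set
$$\chi_J=(2\ell)^{-1/2}\Big(\sum_{a-\ell<t\le a}\xi_t-\sum_{a<t\le a+\ell}\xi_t\Big).$$
These are independent standard normal variables. Let $\mathcal G$ be generated by $Y$ and the part of $\xi$ orthogonal to them. Given $\mathcal G$, raising $\chi_J$ by $w$ raises $T_t$ by $\sigma w(\ell-|t-a|)_+/\sqrt{2\ell}$. No block has both ends in the slot. Hence, given $\mathcal G$, $H$ is a constant plus a sum of terms $H_J(\chi_J)$.

For each active $l$, the variable $\chi_J$ affects two families of block sums, $\{S_{t-b_l,b_l}\}$ and $\{S_{t,b_l}\}$ with $|t-a|<\ell$. Their thresholds are $b_l\mu\pm x_l\sqrt{b_l}$. The member with $t=a$ is the center of the family. Call $\{S_{t-b_i,b_i}\}$ the main family, and let $S^\circ$ be its center and $u$ its upper threshold. Let $\mathcal E_J$ be the event that

(a) $u-3\gamma<S^\circ<u-2\gamma$;

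(b) every member of every family is within $\gamma$ of its center;

(c) the center of every other family is more than $10\gamma$ away from both of its thresholds;

(d) $|\chi_J|\le C_1$.

Condition (a) has probability at least $c\sqrt{\ell/b}$. Condition on a value of $S^\circ$ satisfying (a); such a value is $O(\sqrt b)$. We bound the conditional probabilities that the other three conditions fail.

For (b), there is nothing to check if $\ell=1$. Otherwise, by Doob's inequality and $\sum|a_i|<\infty$, the largest deviation from a center has unconditional mean $O(\sqrt\ell)$. Each deviation has regression coefficient $O(\ell/b)$ on $S^\circ$, so the conditional mean is also $O(\sqrt\ell)$. Thus (b) fails with probability at most $C/C_1$. The same bound holds for (d).

For (c), the center of another family has conditional variance at least $\sigma^2\min_w\|1_{I'}-w1_I\|^2\ge cj$, where $I'$ and $I$ are the index sets of that center and of $S^\circ$. So (c) fails with probability at most $C\gamma/\sqrt j\le Cc_1$. The constants $C$ in these bounds do not depend on $C_1$ or $c_1$. Suitable choices therefore give $P(\mathcal E_J)\ge c\sqrt{\ell/b}$.

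On $\mathcal E_J$, replace $\chi_J$ by an independent copy. With probability at least $c$, this raises $T_a$ by an amount in $[8\gamma,9\gamma]$. The members of the main family start in $(u-4\gamma,u-\gamma)$, which is above the lower threshold when $c_1$ is small. Between $\ell$ and $2\ell$ of them now cross $u$, and no member of another family crosses a threshold. So $H_J$ changes by an amount whose absolute value lies in $[|\omega_i|\ell,2|\omega_i|\ell]\subset(0,2]$. It follows that
$$\big|E[e^{\mathrm iH_J}\mid\mathcal G]\big|^2\le1-c\,\omega_i^2\ell^2P(\mathcal E_J\mid\mathcal G).$$

Put $\Pi=\sum_JP(\mathcal E_J\mid\mathcal G)$. By Jensen's inequality, $E\Xi_{\mathcal U}^2\le E\exp(-c\,\omega_i^2\ell^2\Pi)$. We have $E\Pi\ge c\sqrt{b/\ell}$, while (a) and Lemma 3.1(i) give $\|\Pi\|_2\le C\sqrt{b/\ell}$. By the Paley–Zygmund inequality, $\Pi\ge c\sqrt{b/\ell}$ with probability at least $c$. Hence
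$$\psi(\omega)^2\ge c\min(1,\omega_i^2\ell^{3/2}b^{1/2}).$$
If $j\le1/|\omega_i|$, then $\ell\ge cj$. Otherwise $|\omega_i|\ell\ge c$, and the right side is bounded below. In both cases (12) follows.

*Step 3: merging.* If at least two indices are active, take the active pair $l<i$ with the smallest distance $j=b_i-b_l$, and replace $(\omega_l,\omega_i)$ by $(\omega_l+\omega_i,0)$. If only $i$ is active, put $j=b_i$ and replace $\omega_i$ by $0$. In either case the new vector $\omega'$ satisfies $\sum_{i\ge1}|\omega'_i|\le1$ and $\|\omega-\omega'\|\le M|\omega_i|j^{3/4}b^{1/4}$. By (12), and then by (11) and subadditivity,
$$\min(1,\|\omega-\omega'\|)\le C\psi(\omega),\qquad\psi(\omega')\le C\psi(\omega).$$
After at most $M$ steps we reach $\omega''=(\omega_0,0,\dots,0)$. For this vector,
$$\psi(\omega'')^2=2-2\exp(-\sigma^2\omega_0^2\lfloor b/2\rfloor)\ge c\min(1,\|\omega''\|^2).$$
Adding the bounds from all steps proves (10). ■

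**Proof of Theorem 4.1.** *Quantiles and counts.* By Lemma 3.1(ii), outside a negligible event, raising $x_i$ by $\Delta$ raises $N_i$ by $nf\Delta(1+o(1))$. By the same lemma, moving $\mu$ anywhere within $n^{-2}$ changes either count by $\prec1$. Hence, when $\bar X_n\in(\mu,\mu+n^{-2}]$,
$$\hat c_{b_i}\le x_i\iff R_i\le o(\Delta),\qquad\hat c_{b_i}\le x_i+\Delta\iff R_i\le\Delta+o(\Delta).\tag{13}$$
The error terms are random but uniformly $o(\Delta)$. There are polynomially many cells with $|y|\le n^{\delta/8}$. So, for any fixed $\eta\in(0,\delta/20)$, we may assume that (13) and $|W|\le n^\eta$ hold for all of them at once.

*The bound $|Q|\prec1$.* Clearly $Q_0\prec1$. Suppose $|Q_0|,\dots,|Q_{i-1}|\le n^\eta$. Take the grid values $\mu,x_1,\dots,x_{i-1}$ of the cell containing $Q$. Choose the remaining grid values so that $y_i=\pm n^{2\eta}+o(1)$ and the later coordinates are $o(1)$. Then $R_{i-1}=O(\Delta)$ by (13), and so $R_i=\mp s_in^{2\eta}(1+o(1))$ by (7). By (13) again, $\hat c_{b_i}$ lies between the two choices of $x_i$. Thus $|Q_i|\le2n^{2\eta}$. As $\eta$ is arbitrary, induction gives $|Q|\prec1$.

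*Fourier inversion.* Write $\mathcal C=y+L(0,1]^{M+1}$, where $L$ rescales the unit cube to the size of a box and then applies the linear part of the coordinate map. Then $|\det L|=|\mathcal C|$, $L\to0$, and
$$W^\sharp:=L^{-1}(W-\tilde y)=(n^2(\bar X_n-\mu),\,R_1/\Delta,\dots,R_M/\Delta).$$
By (13), for fixed $\epsilon>0$ and outside a negligible event,
$$\{W^\sharp\in[\epsilon,1-\epsilon]^{M+1}\}\subset\{Q\in\mathcal C\}\subset\{W^\sharp\in[-\epsilon,1+\epsilon]^{M+1}\}.\tag{14}$$
Let $G$ be a fixed continuous integrable function whose Fourier transform has compact support. Then
$$E[\Lambda G(W^\sharp)]=\frac{|\mathcal C|}{(2\pi)^{M+1}}\int\hat G(L^\top u)\,e^{-\mathrm iu\cdot\tilde y}\,E[\Lambda e^{\mathrm iu\cdot W}]\,du.\tag{15}$$
The domain of integration has polynomial volume. On it, $u\cdot W$ equals $H$ plus a constant, where $|\omega_i|\le C/(n\Delta)\to0$ for $i\ge1$ and $\|\omega\|$ is of exact order $\sqrt{b/n}\,|u|$. Lemma 4.2 gives, up to a negligible term,
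$$|E\Lambda e^{\mathrm iu\cdot W}|\le E\Lambda\cdot e^{-c|u|^2}.\tag{16}$$

Choose $G\ge0$ with $G\ge1$ on $[-1,2]^{M+1}$. Then (14)–(16) yield $E[\Lambda1\{Q\in\mathcal C\}]\le C|\mathcal C|\,E\Lambda$, up to a negligible term. For bounded $y$, take $\Lambda=1$. For large $|y|$, the last event in (14) forces $|W|\ge|y|/2$. So the sum of the first half of the $\zeta_l$, or that of the second half, exceeds $|y|/5$ in norm. Take for $\Lambda$ the indicator of each of these two events in turn. By Lemma 4.1, $E\Lambda\le C_p|y|^{-p}$. Summing over cells proves (i).

*The covariance.* Now take the setting of (ii), and any sequence of cells with bounded corners. All the $A_i$ tend to $[-z,z]$. By (6) and (9), we may use a single interval $A$ for the fine coordinates of each window, at a cost of $o(1)$ in $L^2$. Each fine coordinate of $W$ then has the form $-f^{-1}n^{-1/2}b^{1/4}\sum_tD_t$, with $j=1$.

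By Lemma 3.2(ii), fine coordinates from different windows have covariance $o(1)$. By Lemma 3.2(iii), so do a fine coordinate and a coarse coordinate other than $W_0$. For $W_0$, use
$$\operatorname{Cov}(T_n,1\{Z_{t,\beta}\in A\})=\operatorname{Cov}(T_n,Z_{t,\beta})\,E[Z1\{Z\in A\}].$$
The last factor tends to zero. The first is $O(\sqrt b)$, and it changes by $O(b^{-1/2})$ when $\beta$ increases by one. So $W_0$, whose variance tends to one, is asymptotically uncorrelated with all other coordinates.

The quantities $\operatorname{Cov}(N_i,N_{i'})/(nb)$ converge, being asymptotically Riemann sums of $F$ evaluated at the normalized overlap of two blocks. In particular $\operatorname{Var}(N_i)/(f^2nb_i)\to\tau^2$.

Within a window, for fixed $h$ and $d$,
$$\beta\operatorname{Var}(Z_{0,\beta}-Z_{h,\beta+d})\to v(h)+v(h+d)=w_h(d)^2.$$
Integrating $F'$ shows that $F(1)-F(\rho)\sim\pi^{-1}e^{-z^2/2}\sqrt{2(1-\rho)}$ as $\rho\uparrow1$ and $A=A'\to[-z,z]$. Thus, for $\beta'=\beta+d$,
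$$\sqrt\beta\operatorname{Cov}(D_0,D'_h)\to\pi^{-1}e^{-z^2/2}\{w_h(d+1)-2w_h(d)+w_h(d-1)\}.$$
Lemma 3.2(i) allows summation over $h$ by dominated convergence. Since $f^2=2e^{-z^2}/\pi$, this gives (3). So $\operatorname{Cov}(W)$ tends to a matrix $\Sigma$ with the structure in (iii). The claim about $\tilde c_{\beta_l}$ follows from $\tilde c_{b_i}=\sqrt{n/b_i}\,\sum_{r=1}^is_rQ_r$, because the same form in $W$ equals $-(N_i-EN_i)/(f\sqrt{nb_i})$.

*Conclusion.* By Lemma 4.1, $W\Rightarrow N(0,\Sigma)$, and (16) shows that $\Sigma$ is positive definite. Dominated convergence in (15) gives
$$EG(W^\sharp)=|\mathcal C|\Big\{\phi_\Sigma(y)\int G+o(1)\Big\}.$$
The indicator of an interval has majorants $G^+$ and minorants $G^-$ with compactly supported Fourier transforms and with $\int(G^+-G^-)$ arbitrarily small (Vaaler, 1985). For a cube, use the majorant $\prod_iG_i^+$ and the minorant $\prod_iG_i^+-\sum_i(G_i^+-G_i^-)\prod_{r\ne i}G_r^+$. Apply these to the cubes in (14) and let $\epsilon\to0$. This proves (ii). ■

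## 5 Proof of the Basic Theorem

Let $d_b=(\hat c_{b+i}-\hat c_{b+i-1})_{-k<i\le k}$. Then $V_b=\mathsf N(d_b)$ for a fixed norm $\mathsf N$ on $\mathbb R^{2k}$.

We begin with part (iii). By Theorem 4.1(i) and a union bound, each entry of each $d_b$ differs from the corresponding increment of $q$ by at most $n^{\eta-1/2}b^{-1/4}$, outside a negligible event. For small $\eta$ this is $o(b^{-2})$ throughout the range. By (2),
$$V_b=(1+o(1))\,\mathsf N(\mathbf 1)\,z|\kappa|/(2b^2)$$
uniformly in $b$, and so $b^*/B\to1$ in probability.

Part (i) is the case $\lambda=0$ of part (ii), which we now prove. Put
$$r_n=n^{-1/2}B^{-1/4-1/(2k)},\qquad U_b=(V_b/r_n)^{2k}.$$
Since $k\ge2$, we have $r_n\ge n^{-1+\delta/2}$, and hence $\Delta=o(r_n)$. Fix $u>0$ and $\epsilon\in(0,1)$.

*Small block sizes.* Apply Theorem 4.1(i) to the window around $b$. The event $U_b\le u$ confines each of $2k$ coordinates of $Q$ to an interval of length $C(b/B)^{1/4}B^{-1/(2k)}$. This remains true after enlargement to a union of cells. So, up to a negligible term, $P\{U_b\le u\}\le C_u(b/B)^{k/2}/B$. Therefore
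$$P\{U_b\le u\text{ for some }b_{small}\le b<\epsilon B\}\le C_u\epsilon+o(1).\tag{17}$$

*Overlapping windows.* Take distinct $\beta_1,\dots,\beta_m\in[\epsilon B,B]$, and suppose that their windows form $r$ connected clusters under overlap. The windows then contain at least $2kr+m-r$ different unit increments. Apply Theorem 4.1(i) to the union of the windows, with $K$ depending on $\epsilon$. This gives
$$P\{U_{\beta_1}\le u,\dots,U_{\beta_m}\le u\}\le CB^{-r-(m-r)/(2k)}.\tag{18}$$
There are $O(B^r)$ such tuples. So the tuples with $r<m$ contribute $o(1)$ in total, while each remaining tuple has probability $O(B^{-m})$.

*Separated windows.* Suppose $\beta_l/B\to t_l\in[\epsilon,1]$, with the $t_l$ distinct. Multiply the fine coordinates of the $l$th window by $(\beta_l/b_1)^{1/4}$, so that their covariance in the limit density is $\Gamma$. The event $U_{\beta_l}\le u_l$ says that this vector lies in an $\mathsf N$-ball of radius $(u_l/B)^{1/(2k)}(\beta_l/B)^{1/4}$. By (2), the center of the ball tends to $-\frac12z\lambda t_l^{-7/4}\mathbf 1$. Define
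$$g(t)=\operatorname{vol}\{\mathsf N\le1\}\;t^{k/2}\,\phi_\Gamma\big(\tfrac12z\lambda t^{-7/4}\mathbf 1\big).$$
This function is proportional to the density in the theorem.

In the fine coordinates, the widths of the cells are of smaller order than these radii. So we may sum Theorem 4.1(ii) over cells with bounded coarse coordinates and control the remaining cells by Theorem 4.1(i). Using the independence in Theorem 4.1(iii), we obtain, for $x\in(-\infty,\infty]$,
$$B^mP\{\tilde c_{\beta_1}\le x,\ U_{\beta_l}\le u_l\text{ for all }l\}\to\Phi(x/\tau)\prod_{l=1}^mu_l\,g(t_l).\tag{19}$$

*The minimizer.* Consider the measure on $([\epsilon,1]\times[0,u])^m$ given by
$$\sum_{\beta_1,\dots,\beta_m\text{ distinct}}P\big\{\tilde c_{\beta_1}\le x,\ (\beta_l/B,U_{\beta_l})_{l\le m}\in\cdot\,\big\}.$$
By (18), (19) and dominated convergence, it converges weakly to $\Phi(x/\tau)\prod_lg(t_l)\,dt_l\,du_l$. Fix $t\in(\epsilon,1]$, and let $p_m$ be the mass it assigns to $\{t_1\le t,\ u_l\le u_1\text{ for all }l\}$. With $I_\epsilon=\int_\epsilon^1g$,
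$$p_m\to\Phi(x/\tau)\int_\epsilon^tg\,\cdot\int_0^u(wI_\epsilon)^{m-1}dw.$$

Now consider the event that $U_b$ has a unique minimizer $\beta$ over $[\epsilon B,B]$, and that $\beta\le tB$, $\tilde c_\beta\le x$ and $U_\beta\le u$. Apply Bonferroni's inequalities for each possible $\beta$ and add. The probability of the event lies between successive partial sums of $\sum_{m\ge1}(-1)^{m-1}p_m/(m-1)!$. It therefore tends to
$$\Phi(x/\tau)\,\frac{\int_\epsilon^tg}{I_\epsilon}\,\big(1-e^{-uI_\epsilon}\big).$$
In particular, taking $t=1$ and $x=\infty$, a unique minimizer with $U_\beta\le u$ exists with limiting probability $1-e^{-uI_\epsilon}$. It equals $b^*$ unless the event in (17) occurs. Let $\epsilon\to0$ and then $u\to\infty$ to obtain (4). ■

**Remark 5.1** The proof uses only that $\mathsf N$ is a norm. The same limits hold if the standard deviation is replaced by the range, or by the sum of the absolute increments.

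**Remark 5.2** The condition $k\ge2$ was used only to get $\Delta=o(r_n)$. For $k=1$ this holds when $B\le n^{2/3-\delta}$, and Theorem 2.1 is then valid as well.

## 6 Geometric Neighborhoods

Comparing $b$ with $b+1$ measures a random fluctuation that shrinks as $b$ grows. Comparing $b$ with $2b$ measures one of the same order as the random error of $\hat c_b$. This suggests using sizes in a fixed ratio, an idea due to Götze and Račkauskas (2001) and Bickel and Sakov (2008) in the i.i.d. case.

Let $V_b^\dagger$ be the standard deviation of the numbers $\hat c_{2^ib}$, $|i|\le k$. Let $b^\dagger$ minimize $V_b^\dagger$ over the powers of two in $[b_{small},B]$.

**Theorem 6.1** *Suppose Assumptions 2.1 and 2.2 hold, $\kappa\ne0$, $b_{small}=o(n^{1/3})$ and $B/n^{1/3}\to\infty$. Then*
$$\log(b^\dagger/n^{1/3})=O_P(1)\qquad\text{and}\qquad\hat c_{b^\dagger}-z=O_P(n^{-1/3}).$$

**Proof.** Theorem 4.1(i), with $M=1$ and $M=2$, gives, up to negligible terms,
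$$P\{|\hat c_b-q_b|>x\}\le\frac{Cb}{nx^2}\quad(x>0),\qquad P\{|\hat c_{2b}-\hat c_b|\le x\}\le Cx\sqrt{n/b}\quad(x\ge\Delta).$$
By the first bound and (2), $V_b^\dagger=O_P(n^{-1/3})$ at the power of two nearest to $n^{1/3}$. So, for $a$ large, $\min_bV_b^\dagger\le an^{-1/3}$ with probability close to one. Any $b$ with $V_b^\dagger\le an^{-1/3}$ satisfies
$$|\hat c_{2b}-\hat c_b|\le Can^{-1/3}.\tag{20}$$

Let $a'$ be much larger than $a$. Over powers of two $b\ge a'n^{1/3}$, the probabilities of (20) sum to at most $Ca/\sqrt{a'}+o(1)$. For $b\le n^{1/3}/a'$ we have $|q_{2b}-q_b|\ge c/b$. So (20) requires $\hat c_b$ or $\hat c_{2b}$ to differ from its population counterpart by at least $c/(4b)$. This has probability at most $Cb^3/n$, and these probabilities sum to at most $C/a'^3+o(1)$.

The first claim follows. Only boundedly many candidates remain, and each has $\hat c_b-z=O_P(n^{-1/3})$. This gives the second claim. ■

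## 7 An Example

Consider the Gaussian AR(1) model with coefficient $\rho\in(-1,1)$, for which $\kappa=2\rho/(1-\rho^2)$. For a deterministic block size, (2) and Theorem 4.1 give the asymptotic squared bias $z^2\kappa^2/(4b^2)$ and variance $\tau^2b/n$. For $\rho\neq0$, their sum is smallest at
$$b=\{z^2\kappa^2n/(2\tau^2)\}^{1/3}.$$
This size is about 13 times larger for $\rho=0.95$ than for $\rho=0.2$.

Now run the minimum volatility rule with $k=2$ and $B=\lfloor n^{2/3}\rfloor$. For every $\rho$, the ratio $b^*/B$ has limiting density $2t$ on $(0,1)$. The error of the critical value has exact order $n^{-1/6}$. With the same range, provided $\rho\neq0$ and $b_{small}=o(n^{1/3})$, the rule of Section 6 has error $O_P(n^{-1/3})$.

These are limit statements. They do not contradict the favorable coverage figures at $n=250$ in Table 1 of Politis, Romano and Wolf (1999a). Convergence may be slow, since our bound on the covariance between fine and coarse coordinates is only of order $b^{-1/4}$.

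## 8 Conclusions

Under Assumptions 2.1 and 2.2, once $B/n^{2/7}\to\infty$, the minimum volatility rule for the symmetric interval for the mean selects an asymptotically Beta$(1+k/2,1)$ fraction of the largest candidate $B$. The normalized error at the selected size has the same limit law as at a size chosen in advance. For $B\gg n^{1/3}$, widening the range therefore slows the convergence of the critical value. When $\kappa\ne0$, geometric spacing removes this effect. We have not treated non-Gaussian data, other statistics, equal-tailed intervals, or neighborhoods whose width grows with $n$.

## References

Berman, S.M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal* **23**, 69–94.

Bickel, P.J. and Sakov, A. (2008). On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema. *Statistica Sinica* **18**, 967–985.

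Dalitz, C. and Lögler, F. (2024). moonboot: An R package implementing m-out-of-n bootstrap methods. arXiv:2412.05032.

Götze, F. and Račkauskas, A. (2001). Adaptive choice of bootstrap sample sizes. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series **36**, 286–309.

Lê, K. (2020). A stochastic sewing lemma and applications. *Electronic Journal of Probability* **25**, paper 38.

Ngo, H.-L. and Ogawa, S. (2011). On the discrete approximation of occupation time of diffusion processes. *Electronic Journal of Statistics* **5**, 1374–1393.

Nordman, D.J. and Lahiri, S.N. (2014). Convergence rates of empirical block length selectors for block bootstrap. *Bernoulli* **20**, 958–978.

Politis, D.N., Romano, J.P. and Wolf, M. (1999a). On the asymptotic theory of subsampling. Working Paper 99-52, Universidad Carlos III de Madrid. Published in *Statistica Sinica* **11** (2001), 1105–1124. We use the numbering of the working paper.

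Politis, D.N., Romano, J.P. and Wolf, M. (1999b). *Subsampling.* Springer, New York.

Romano, J.P. and Wolf, M. (2001). Subsampling intervals in autoregressive models with linear time trend. *Econometrica* **69**, 1283–1314.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics* **36**, 546–551.

Vaaler, J.D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society* **12**, 183–216.

Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. *Journal of the American Statistical Association* **108**, 726–740.
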